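# The Distance to Toeplitz Completability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial Toeplitz matrix may have positive semidefinite (PSD) completions without having a Toeplitz one. We ask how much its data must then be changed for a Toeplitz PSD completion to exist. Suppose the matrix has order $n$ and its specified diagonals lie within distance $r$ of the main diagonal. Classical averaging shows that a relative change of order $(r/n)^2$ suffices. We prove that the true worst case has order $(r/n)^4$, with absolute constants, and that all but an exponentially small fraction of patterns attain it. For block Toeplitz matrices the true order is $(r/n)^2$. For blocks of order at least three we settle every pattern: no change is ever needed for an arithmetic progression, and for every other pattern the worst case has order exactly $n^{-2}$. In particular, a theorem of Sremac, Woerdeman and Wolkowicz on simple cycles has no block analogue.

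## 1 Introduction

A *partial Toeplitz matrix* is a symmetric matrix in which some diagonals carry prescribed constants and all other entries are free. Specifically, let the *pattern* $P$ be a nonempty subset of $\{1,\dots,r\}$, let $n>r$, and let real data $t_p$ be given for $p\in P\cup\{0\}$. The PSD completions form the spectrahedron
$$
\mathcal F_n(t):=\{X\in\mathbb S^n_+ : X_{j,j+p}=t_p \text{ for } p\in P\cup\{0\},\ 1\le j\le n-p\}.
$$
An element of $\mathcal F_n(t)$ realizes the data as covariances of $n$ random variables. A Toeplitz element realizes them as covariances of a stationary process. Since the shift is not a symmetry of $\{1,\dots,n\}$, convexity does not produce the second realization from the first.

Our starting point is the last application in the paper of Sremac, Woerdeman and Wolkowicz [9]. They show that for the simple cycle, $P=\{1,n-1\}$, the maximum determinant completion is Toeplitz. By following their parametric path to its limit, they deduce that $\mathcal F_n(t)$ contains a Toeplitz matrix whenever it is nonempty. They also give an example with pattern $\{1,3,4\}$ whose maximum determinant completion is not Toeplitz.

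The closest earlier work is their sequel [10], which classifies the patterns whose maximum determinant completions are always Toeplitz. It shows that, for $n$ large enough, PSD completability implies Toeplitz PSD completability for
$$
\{k,2k,\dots,mk\},\qquad \{k,2k,\dots,(m-2)k,mk\},\qquad \{k,l\},
$$
and it asks whether there are other such patterns. The third family had been studied in [3, 6]. A different line of work assumes only that the fully specified principal submatrices are positive; see [7], and [8] for related operator-valued questions on groups.

These results concern patterns for which Toeplitz structure comes at no cost. We have not found the following quantitative question in the literature.

**Problem 1.1.** *Suppose that $t_0\le1$ and $\mathcal F_n(t)\neq\emptyset$. How far can $t$ be from data that have a Toeplitz PSD completion?*

The standard approach is to average a completion along its diagonals, as is done for infinite completions in [1]. With the optimal weights of Fejér [5] this gives the bound $O((r/n)^2)$, which is the best general bound known to us.

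Our main contribution is that the answer to Problem 1.1 has order $(r/n)^4$. The upper bound holds for every pattern (Theorem 3.3), and a matching lower bound holds for almost every pattern (Theorem 4.3). The improvement over averaging is special to scalar entries. Already for $2\times2$ blocks the averaging bound is sharp, and for larger blocks it is sharp in $n$ for every pattern other than an arithmetic progression (Theorem 5.4). This also answers the block version of the question in [10] for blocks of order at least three.

Section 2 contains notation and a duality lemma. We prove the fourth order bound in Section 3 and its sharpness in Section 4. Block matrices are treated in Section 5, which ends with the application to simple cycles.

## 2 Notation and Background

We allow blocks of order $d\ge1$ from the start. For a pattern $P$, put $D:=\{0\}\cup P\cup(-P)$. *Data* are a family $T=(T_p)_{p\in D}$ of real $d\times d$ matrices with $T_{-p}=T_p^\top$, normed by $\|T\|:=\max_p\|T_p\|_2$. We always assume $n>\max P$.

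A *completion* of $T$ is a real symmetric block matrix $X=(X_{jk})_{j,k=1}^n$ with $X_{jk}=T_{k-j}$ whenever $k-j\in D$. Let $\mathcal C_n$ be the set of data that have a PSD completion, and $\mathcal T$ the set of data that have a PSD block Toeplitz completion. Both are closed convex cones.

We use three classical results. For the first two see [2], and for the third see [12].

**Theorem 2.1.**

1. (Carathéodory–Toeplitz) *Every PSD block Toeplitz matrix extends to an infinite block Toeplitz matrix all of whose finite sections are PSD.*
2. (Fejér–Riesz) *A nonnegative trigonometric polynomial of degree at most $r$ equals $|q(e^{i\theta})|^2$ for a polynomial $q$ of degree at most $r$.*
3. (Bernstein) *A trigonometric polynomial $f$ of degree at most $r$ satisfies $\|f'\|_\infty\le r\|f\|_\infty$.*

Taking real parts, the extension of a real matrix in item 1 may be chosen real. In particular, $\mathcal T$ does not depend on $n$.

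**Definition 2.2 (Toeplitz defect).** The *Toeplitz defect* of $P$ is
$$
\delta_n^d(P):=\sup\{\operatorname{dist}(T,\mathcal T): T\in\mathcal C_n,\ \|T_0\|_2\le1\}.
$$
We write $\delta_n(P)$ when $d=1$.

The defect is at most $1$, is nonincreasing in $n$, and vanishes exactly when $\mathcal C_n=\mathcal T$.

It is also closely tied to the perturbation $T_0\mapsto T_0+\alpha I$ used in [9]. The least $\alpha\ge0$ that moves $T$ into $\mathcal T$ lies between $\operatorname{dist}(T,\mathcal T)$ and $|D|\operatorname{dist}(T,\mathcal T)$. This is because the completion of data $E$ by zeros has operator norm at most $|D|\,\|E\|$.

**Lemma 2.3.** *Suppose that $P/k:=\{q\in\mathbb N: kq\in P\}$ is nonempty and that $d'\le d$. Then*
$$
\delta_n^d(P)\ge\delta^{d'}_{\lceil n/k\rceil}(P/k).
$$

*Proof.* Take data $T'$ for $P/k$ that have a PSD completion with $\lceil n/k\rceil$ block rows, and pad the blocks with zeros. Put $T_{kq}:=T'_q$, and $T_p:=0$ when $k\nmid p$. Placing a section of the given completion on each residue class modulo $k$, with zeros between classes, shows that $T\in\mathcal C_n$. Any Toeplitz completable approximation of $T$ restricts to one of $T'$ that is at least as close. ∎

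For comparison we record the averaging bound.

**Proposition 2.4.** *If $P\subseteq\{1,\dots,r\}$, then $\delta_n^d(P)\le\frac{\pi^2}{2}\left(\frac r{n+1}\right)^2$ for every $d$.*

*Proof.* Let $X$ be a PSD completion of $T$. Let $\psi\in\ell^2(\mathbb Z)$ be the unit vector proportional to $\sin\frac{\pi j}{n+1}$ on $\{1,\dots,n\}$ and zero elsewhere. The sum of all diagonal translates of $(\psi_j\psi_kX_{jk})$ is an infinite PSD block Toeplitz matrix. Its block at $p\in D$ is $\rho_pT_p$, where $\rho_p=\sum_j\psi_j\psi_{j+p}$. Now
$$
1-\rho_p=\tfrac12\|\psi-\psi_{\cdot+p}\|^2\le p^2(1-\rho_1),\qquad \rho_1=\cos\tfrac{\pi}{n+1},
$$
and the bound follows. ∎

### 2.1 Duality and Sparse Gram Matrices

A *symbol* is a function $f(\theta)=\sum_{p\in D}f_pe^{ip\theta}$ with real $d\times d$ coefficients satisfying $f_{-p}=f_p^\top$. It is *nonnegative* if $f(\theta)\succeq0$ for all real $\theta$. The scalar symbols form the space
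$$
\mathcal V:=\operatorname{span}_{\mathbb R}\{\cos p\theta: p\in D\}.
$$

Symbols and data are paired by $\langle f,T\rangle:=\sum_{p\in D}\operatorname{trace}(f_p^\top T_p)$. If $f$ is nonnegative and $T\in\mathcal T$, then $\langle f,T\rangle\ge0$. To see this, take the inner product of the PSD matrix $(f_{k-j})_{j,k=1}^N$ with a PSD block Toeplitz completion of $T$, divide by $N$, and let $N\to\infty$.

The next lemma shows that when the defect is small, a zero $\zeta$ of a nonnegative symbol can be split into two approximate zeros $\zeta\pm s$ without leaving the pattern.

**Lemma 2.5.** *Let $f$ be a nonnegative symbol, let $\kappa$ be the norm of the functional $\langle f,\cdot\rangle$, and put $\eta:=\kappa\,\delta_n^d(P)$. For every $s>0$ there is a function $F(\theta)=\sum_{p\in D}F_pe^{ip\theta}$ with complex $d\times d$ coefficients such that*
$$
\|F_p-f_p\|_2\le\eta+2ns(\operatorname{trace}f_0+d\eta),\qquad p\in D, \tag{2.1}
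$$
*and, for all real $\theta$ and all $u,v\in\mathbb C^d$,*
$$
|u^*F(\theta)v|^2\le u^*\big(f(\theta-s)+\eta I\big)u\cdot v^*\big(f(\theta+s)+\eta I\big)v. \tag{2.2}
$$
*If $d=1$, then $F$ is even.*

*Proof.* For $T\in\mathcal C_n$ we have $\langle f,T\rangle\ge-\eta\|T_0\|_2\ge-\eta\operatorname{trace}T_0$. Let $\mathcal L$ be the subspace of those $X\in\mathbb S^{nd}$ that complete some data $T(X)$. The functional $X\mapsto\langle f+\eta I,T(X)\rangle$ is then nonnegative on $\mathcal L\cap\mathbb S^{nd}_+$.

Since $I\in\mathcal L$, the Slater condition holds, so this functional is represented on $\mathcal L$ by some $Q\succeq0$. Testing against matrices supported off the pattern, and then against block Toeplitz matrices, gives
$$
Q_{jk}=0\quad(k-j\notin D),\qquad \sum_{j,k}Q_{jk}e^{i(k-j)\theta}=f(\theta)+\eta I.
$$

Define
$$
F(\theta):=\sum_{j,k}Q_{jk}\,e^{-ij(\theta-s)}e^{ik(\theta+s)}=\sum_{j,k}Q_{jk}\,e^{i(j+k)s}e^{i(k-j)\theta}.
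$$
Then (2.2) is the Cauchy–Schwarz inequality for $Q$. The bound (2.1) follows from $|e^{i(j+k)s}-1|\le2ns$ and
$$
\sum_j\|Q_{j,j+p}\|_2\le\operatorname{trace}Q=\operatorname{trace}f_0+d\eta.
$$
If $d=1$, then $Q_{jk}=Q_{kj}$, so $F$ is even. ∎

## 3 A Fourth Order Upper Bound

In this section $d=1$, and $C,C_1,C_2$ denote absolute constants. We write a symbol as a sum of real squares, localize it with a smooth window, and absorb the second order error by completing a square. This strategy is borrowed from the theory of the Fefferman–Phong inequality [4]. The additional point here is that the part of the error that cannot be absorbed is a multiple of $f''$. It therefore involves only specified entries, and it sums to zero along each diagonal.

Let $P\subseteq\{1,\dots,r\}$, and let $f\in\mathcal V$ satisfy $0\le f\le1$. Take $q$ from the Fejér–Riesz theorem, and let $g:\mathbb R\to\mathbb R^2$ consist of the real and imaginary parts of $e^{-ir\theta/2}q(e^{i\theta})$. Then
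$$
f=|g|^2,\qquad g(\theta)=\sum_{k\in K}g_ke^{ik\theta},\qquad K:=\{-\tfrac r2,-\tfrac r2+1,\dots,\tfrac r2\},
$$
with $g_k\in\mathbb C^2$. Put
$$
\begin{aligned}
U_s(\theta)&:=g(\theta+s)\cdot g(\theta-s),\\
W_s(\theta)&:=g(\theta+s)\cdot g''(\theta-s)+g''(\theta+s)\cdot g(\theta-s).
\end{aligned}
$$
Both are trigonometric polynomials of degree at most $r$ in each of $s$ and $\theta$, and both are even in $s$.

**Lemma 3.1.** *For all real $s$,*
$$
f-\tfrac{s^2}2f''=U_s-s^2W_s+E_s,\qquad\text{where }\ \|E_s\|_\infty\le\tfrac13r^4s^4. \tag{3.1}
$$

*Proof.* Apply Bernstein's inequality to $e\cdot g(2\theta)$ for unit vectors $e$. This gives $|g''|\le r^2/4$, and hence $|U_s|\le1$ and $|W_s|\le r^2/2$. Bernstein's inequality in the variable $s$ and Taylor's theorem now give
$$
\big|U_s-f-s^2(g\cdot g''-|g'|^2)\big|\le\frac{r^4s^4}{24},\qquad |W_s-2g\cdot g''|\le\frac{r^4s^2}4.
$$
Since $f''/2=g\cdot g''+|g'|^2$, the second order terms in (3.1) cancel. ∎

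Next we construct the window.

**Lemma 3.2.** *Let $n\ge14r$ and $L:=\lfloor(n-r-1)/6\rfloor$, so that $L\ge n/12$. There is a $C^4$ function $\phi\ge0$, supported in $[1+\frac r2,n-\frac r2]$, with the following properties.*

1. *For all real $x$, $\sum_{m\in\mathbb Z}\phi(x+m)=L$ and $\sum_{m\in\mathbb Z}\phi''(x+m)=0$.*
2. *$|\phi''|\le C_1L^{-2}\sqrt\phi$.*
3. *$\phi(x)=\int\omega(s)e^{2isx}\,ds$ for an integrable $\omega$ with $\int s^4|\omega(s)|\,ds\le C_2L^{-4}$.*

*Proof.* Let $B$ be the sixfold convolution of the indicator function of $[0,1]$. Its integer translates sum to $1$, and its Fourier transform is $O(|s|^{-6})$. It is positive on $(0,6)$, symmetric about $3$, and equal to $x^5/120$ on $[0,1]$. Hence $|B''|\le C_1\sqrt B$. Since $L$ is an integer, $\phi(x):=B((x-1-r/2)/L)$ has all the stated properties. ∎

**Theorem 3.3 (fourth order bound).** *There is an absolute constant $C$ such that, for all $P\subseteq\{1,\dots,r\}$ and all $n>r$,*
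$$
\delta_n(P)\le C\,(r/n)^4.
$$

*Proof.* Since $\delta_n(P)\le1$, we may assume $n\ge14r$. Let $t\in\mathcal C_n\setminus\mathcal T$ with $t_0\le1$. By separation there is an $f\in\mathcal V$ with $\sum_{p\in D}|f_p|=1$ that is nonnegative on $\mathcal T$ and satisfies
$$
\langle f,t\rangle=-\operatorname{dist}(t,\mathcal T).
$$
The data $(\cos p\theta)_{p\in D}$ lie in $\mathcal T$ for every $\theta$, so $0\le f\le1$. It remains to bound $\langle f,t\rangle$ from below.

Let $X$ be a PSD completion of $t$. For a trigonometric polynomial $H$ with coefficients $H_p$, define
$$
\Lambda_s(H):=\sum_{j,m=1}^nX_{jm}\,e^{i(j+m)s}H_{m-j}.
$$
The matrix $(e^{ijs}H_{m-j}e^{ims})$ has operator norm at most $\|H\|_\infty$, and $\operatorname{trace}X\le n$. Therefore
$$
|\Lambda_s(H)|\le n\|H\|_\infty. \tag{3.2}
$$

Write $X_{jm}=v_j\cdot v_m$, and set $v_j:=0$ for $j\notin\{1,\dots,n\}$. For $x\in\mathbb Z+r/2$ put
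$$
y_x:=\sum_{k\in K}g_k\otimes v_{x+k},\qquad z_x:=-\sum_{k\in K}k^2g_k\otimes v_{x+k}.
$$
Since $g$ is real valued,
$$
U_s(\theta)=\sum_{k,l\in K}\overline{g_k}\cdot g_l\,e^{-i(k+l)s}e^{i(l-k)\theta},
$$
and there are similar expansions for $W_s$ and $|g''|^2$. Substituting $j=x+k$ and $m=x+l$ gives
$$
\Lambda_s(U_s)=\sum_xe^{2isx}\|y_x\|^2,\qquad \Lambda_s(W_s)=2\sum_xe^{2isx}\operatorname{Re}\langle y_x,z_x\rangle, \tag{3.3}
$$
and, using (3.2),
$$
\sum_x\|z_x\|^2=\Lambda_0(|g''|^2)\le nr^4/16. \tag{3.4}
$$

Now apply $\Lambda_s$ to (3.1), multiply by $\omega(s)$ and integrate. Note that $\int s^2\omega(s)e^{2isx}\,ds=-\phi''(x)/4$.

The left side involves only specified entries of $X$, and it becomes
$$
\sum_{p\in D}f_pt_p\sum_{j:\ 1\le j,\,j+p\le n}\Big(\phi-\frac{p^2}8\phi''\Big)\Big(j+\frac p2\Big).
$$
The inner sum includes every point of $\mathbb Z+p/2$ in the support of $\phi$, so it equals $L$ by Lemma 3.2(1). Using (3.3) on the right side, we obtain
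$$
L\langle f,t\rangle=\sum_x\Big(\phi(x)\|y_x\|^2+\tfrac12\phi''(x)\operatorname{Re}\langle y_x,z_x\rangle\Big)+\int\omega(s)\Lambda_s(E_s)\,ds.
$$

By Lemma 3.2(2) and completion of the square, each summand is at least $-\frac1{16}C_1^2L^{-4}\|z_x\|^2$. By (3.1), (3.2) and Lemma 3.2(3), the integral has absolute value at most $\frac13C_2nr^4L^{-4}$. Together with (3.4) this gives
$$
\langle f,t\rangle\ge-\Big(\frac{C_1^2}{256}+\frac{C_2}3\Big)\frac{nr^4}{L^5}.
$$
Since $L\ge n/12$, the theorem follows. ∎

## 4 Sharpness of the Exponent

### 4.1 An Interpolation Obstruction

We continue with $d=1$. A matching lower bound follows from the inconsistency of one linear system that does not involve $n$.

**Lemma 4.1.** *Let $f\in\mathcal V$ be nonnegative, and let $Z$ be a finite set of its real zeros. Suppose that no $g\in\mathcal V$ satisfies*
$$
g(\zeta)=0,\qquad g'(\zeta)=f'''(\zeta)\qquad(\zeta\in Z). \tag{4.1}
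$$
*Then there is a $c>0$ such that $\delta_n(P)\ge cn^{-4}$ for all $n>\max P$.*

*Proof.* Suppose not. Since the defect is nonincreasing, $n^4\delta_n(P)\to0$ along a sequence $n\to\infty$. Along this sequence choose $s=s_n>0$ with $ns\to0$ and $\delta_n(P)=o(s^4)$. Let $F$ be given by Lemma 2.5. By (2.1), the coefficients of $F$ converge to those of $f$.

Let $\zeta\in Z$. Since $f(\zeta)=0$ and $f(\zeta\pm2s)=O(s^2)$, inequality (2.2) gives $F(\zeta\pm s)=o(s^3)$. Adding and subtracting the two Taylor expansions yields
$$
F(\zeta)+\tfrac{s^2}2F''(\zeta)=o(s^3),\qquad F'(\zeta)+\tfrac{s^2}6F'''(\zeta)=o(s^2).
$$
Because $F$ is even, $g_n:=3s^{-2}\operatorname{Re}\big(F+\frac{s^2}2F''\big)$ belongs to $\mathcal V$. It satisfies $g_n(\zeta)\to0$ and $g_n'(\zeta)\to f'''(\zeta)$. A linear map on $\mathcal V$ has closed range, so (4.1) has a solution. This is a contradiction. ∎

**Example 4.2.** Take $P=\{1,3,4\}$, the pattern of the example in [9]. Let
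$$
u:=16\cos2\theta+8\cos\theta-1,\qquad f:=u^2.
$$
The coefficient of $e^{2i\theta}$ in $f$ is $-16+16=0$, so $f\in\mathcal V$. The values of $u$ at $0,\pi/2,\pi$ are $23,-17,7$, so $u$ has four simple zeros in a period. Let $Z$ consist of these zeros. On $Z$ we have $f'''=6u'u''$.

If $g$ solved (4.1), then $g-6uu''$ would have degree at most $4$ and four double zeros. It would therefore be a multiple of $f$, and $uu''$ would lie in $\mathcal V$. But the coefficient of $e^{2i\theta}$ in $uu''$ is $32-16\neq0$. Hence there is a $c_0>0$ with
$$
\delta_n(\{1,3,4\})\ge c_0n^{-4}\qquad(n\ge5).
$$

### 4.2 Almost All Patterns

**Theorem 4.3 (sharpness).** *There are absolute constants $c,C>0$ such that, for every $r\ge4$, the inequalities*
$$
c\,(r/n)^4\le\delta_n(P)\le C\,(r/n)^4\qquad\text{for all } n>r
$$
*hold for at least one $P\subseteq\{1,\dots,r\}$. Moreover, the fraction of subsets of $\{1,\dots,r\}$ for which they fail is at most $(15/16)^{\lfloor r/20\rfloor}$.*

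*Proof.* The upper bound is Theorem 3.3. If $P/k=\{1,3,4\}$ for some $k\ge r/8$, then Lemma 2.3 and Example 4.2 give
$$
\delta_n(P)\ge c_0\lceil n/k\rceil^{-4}\ge 9^{-4}c_0\,(r/n)^4.
$$
This applies to $P=\{k,3k,4k\}$ with $k=\lfloor r/4\rfloor$.

There are at least $\lfloor r/20\rfloor$ integers $k\in(r/5,r/4]$. For each of them, the multiples of $k$ up to $r$ are $k,2k,3k,4k$. These quadruples are pairwise disjoint, because the ratio of two such $k$ is less than $5/4$. For a uniformly random subset $P$, the events $P/k=\{1,3,4\}$ are therefore independent, and each has probability $1/16$. ∎

### 4.3 Patterns of Prime Bandwidth

The counting argument says little about sparse patterns, so we add a criterion that applies to them too. Let $r=\max P$. We call $a\in P\setminus\{r\}$ *unpaired* if $r-a\notin P$. Equivalently, $a$ is the only element of $D$ in its residue class modulo $r$.

**Lemma 4.4 (Chebotarëv, see Tao [11]).** *Let $r$ be prime. A function on $\mathbb Z/r\mathbb Z$ with exactly $m\ge1$ nonzero Fourier coefficients has at most $m-1$ zeros.*

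**Theorem 4.5.** *If $r=\max P$ is prime and $P$ has two distinct unpaired elements $a,b$, then $\delta_n(P)=\Theta(n^{-4})$.*

*Proof.* By Theorem 3.3 only the lower bound is needed. We apply Lemma 4.1 to a perturbation of $f^0:=1-\cos r\theta$. The zero set of $f^0$ is $\Omega:=\frac{2\pi}r\mathbb Z$, taken modulo $2\pi$.

*The direction of the perturbation.* The hypothesis forces $r$ to be odd, so $D$ meets $2\mu+1$ residue classes for some $\mu$. Choose one $p\in P$ from each of the $\mu$ pairs of opposite nonzero classes. Let $\mathcal V_0$ be the span of $1$ and the corresponding functions $\cos p\theta$. Restriction to $\Omega$ is injective on $\mathcal V_0$, and $\mathcal V_0$ and $\mathcal V$ have the same restrictions.

The elements of $\mathcal V_0$ that are nonnegative on $\Omega$ form a pointed polyhedral cone containing $1$. Hence this cone has an extreme ray, spanned by some $h$ with $h(0)>0$. Let $S$ be the set of zeros of $h$ in $\Omega\cap(0,\pi)$.

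By extremality, the only elements of $\mathcal V_0$ that vanish on $S$ are the multiples of $h$. Thus $|S|\ge\mu$. Since $h$ vanishes on $\pm S$, Lemma 4.4 shows that $|S|=\mu$ and that all $2\mu+1$ coefficients of $h$ are nonzero. In particular $h_a,h_b\ne0$, and evaluation $\mathcal V_0\to\mathbb R^S$ is onto.

*Claim.* If $g\in\mathcal V$ and $\tau\in\mathbb R$ satisfy $g=0$ and $g'=\tau(h'''+r^2h')$ on $S$, then $\tau=0$ and $g$ is a multiple of $f^0$.

The first condition gives $g=\lambda h$ on $\Omega$ for some $\lambda$. The odd function $g'-\tau(h'''+r^2h')$ has at most $2\mu$ frequencies on $\Omega$ and vanishes on $\pm S$. By Lemma 4.4 it vanishes on $\Omega$. Comparing Fourier coefficients at the unpaired elements gives
$$
\lambda=\tau(r^2-a^2)=\tau(r^2-b^2),
$$
so $\tau=\lambda=0$. Then $g$ has degree at most $r$ and $r$ double zeros, which proves the claim.

*The perturbation.* For small $w\in\mathcal V_0$, the function $f^0+w$ has a unique local minimum near each $\zeta\in\Omega$. The minimum value depends smoothly on $w$ and equals $w(\zeta)+O(\|w\|^2)$. By the implicit function theorem there is a curve $w_\varepsilon=\varepsilon h+O(\varepsilon^2)$ along which these values vanish for all $\zeta\in\pm S$.

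For small $\varepsilon>0$ the other minimum values are positive. So $f_\varepsilon:=f^0+w_\varepsilon$ is nonnegative, and its zero set $Z_\varepsilon$ in $(0,\pi)$ tends to $S$. On $Z_\varepsilon$ we have $f_\varepsilon'=0$, and hence
$$
f_\varepsilon'''=f_\varepsilon'''+r^2f_\varepsilon'=\varepsilon(h'''+r^2h')+O(\varepsilon^2).
$$

Suppose that (4.1), for $f_\varepsilon$ and $Z_\varepsilon$, has a solution $g_\varepsilon$ for every small $\varepsilon>0$. After subtracting a multiple of $f_\varepsilon$, we may assume that $g_\varepsilon$ has no $\cos r\theta$ term. Let $(g,\tau)$ be a cluster point of $(g_\varepsilon,\varepsilon)/(\|g_\varepsilon\|+\varepsilon)$ as $\varepsilon\searrow0$. It is nonzero, it satisfies the hypothesis of the claim, and $g$ has no $\cos r\theta$ term. This contradicts the claim, so Lemma 4.1 applies to some $f_\varepsilon$. ∎

## 5 Block Toeplitz Completions

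Lemma 3.1 depends on $U_s$ being even in $s$, and this fails for matrix valued factors. Accordingly, an obstruction appears one order earlier.

**Lemma 5.1.** *Let $f$ be a nonnegative symbol, and take finitely many pairs $(\zeta,\xi)\in\mathbb R\times\mathbb C^d$ with $f(\zeta)\xi=0$. Suppose that no $G(\theta)=\sum_{p\in D}G_pe^{ip\theta}$ with complex $d\times d$ coefficients satisfies*
$$
G(\zeta)\xi=f'(\zeta)\xi,\qquad \xi^*G(\zeta)=-\xi^*f'(\zeta) \tag{5.1}
$$
*for all these pairs. Then there is a $c>0$ such that $\delta_n^d(P)\ge cn^{-2}$ for all $n>\max P$.*

*Proof.* Otherwise, along a sequence $n\to\infty$, we can choose $s>0$ with $ns\to0$ and $\delta_n^d(P)=o(s^2)$. The functions $F$ of Lemma 2.5 then converge to $f$. By (2.2),
$$
F(\zeta-s)\xi=o(s),\qquad \xi^*F(\zeta+s)=o(s).
$$
Taylor expansion shows that $F/s$ solves (5.1) up to an error tending to zero. As in Lemma 4.1, an exact solution exists, which is a contradiction. ∎

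In the next two subsections $r=\max P$.

### 5.1 Patterns with an Unpaired Element

**Proposition 5.2.** *If $P$ has an unpaired element $a$, then there is a $c>0$ such that $\delta_n^2(P)\ge cn^{-2}$ for all $n>r$.*

*Proof.* For $h=(h_1,h_2)\in\mathcal V\times\mathcal V$ and $\varepsilon>0$, consider
$$
M(\theta):=\begin{pmatrix}1-\cos r\theta+\varepsilon^2h_1(\theta)&\varepsilon\sin a\theta\\ \varepsilon\sin a\theta&1+\cos r\theta+\varepsilon^2h_2(\theta)\end{pmatrix}.
$$
Conjugation by $\operatorname{diag}(1,i)$ turns $M$ into a symbol and does not affect the solvability of (5.1). So it suffices to find $h$ and $\varepsilon$ for which $M\succeq0$ and (5.1) is inconsistent for $M$.

*Positivity.* Let $\Omega:=\{\pi l/r:0\le l\le r\}$. Split it into $\Omega_1$, where $\cos r\zeta=1$, and $\Omega_2$, where $\cos r\zeta=-1$. Choose subspaces $\mathcal V_i\subseteq\mathcal V$ that contain $1$ and that restriction maps bijectively onto $\mathcal V|_{\Omega_i}$. We take $h$ in $\mathcal H:=\mathcal V_1\times\mathcal V_2$. The functionals $\ell_\zeta(h):=h_i(\zeta)$, for $\zeta\in\Omega_i$ and $i=1,2$, span the dual space $\mathcal H^*$.

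We have
$$
\det M=\sin^2r\theta+\varepsilon^2\big[(1+\cos r\theta)h_1+(1-\cos r\theta)h_2-\sin^2a\theta\big]+\varepsilon^4h_1h_2.
$$
Let $h$ range over a bounded set and let $\varepsilon$ be small. Then this even function is positive away from $\pm\Omega$, and near each $\zeta\in\Omega$ it has a unique local minimizer $\theta_\zeta=\zeta+O(\varepsilon^2)$. The minimum value is $\varepsilon^2m_\zeta(h,\varepsilon)$, where $m_\zeta$ is smooth and
$$
m_\zeta(h,0)=2\ell_\zeta(h)-\sin^2a\zeta.
$$
Since $\operatorname{trace}M>0$, we have $M\succeq0$ exactly when all $m_\zeta\ge0$.

*The choice of $h$.* Let $\lambda$ be a combination of all the $\ell_\zeta$ with positive coefficients. Choose it outside each of the finitely many proper subspaces of $\mathcal H^*$ that are spanned by some of the $\ell_\zeta$. Put $\mathbf 1:=(1,1)\in\mathcal H$. Minimize $\lambda(h)$ over the compact set
$$
\{h:\lambda(h)\le\lambda(\mathbf1)+1,\ \ell_\zeta(h)\ge-1\text{ for all }\zeta\in\Omega\},
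$$
subject to $m_\zeta(h,\varepsilon)\ge0$ for all $\zeta\in\Omega$.

For small $\varepsilon$ the point $\mathbf1$ is feasible, and all feasible points satisfy $\ell_\zeta(h)\ge-o(1)$. So a minimizer exists and lies in the interior of the compact set. The gradients $\nabla_hm_\zeta=2\ell_\zeta+o(1)$ take the value $2+o(1)$ at $\mathbf1$. Hence the Karush–Kuhn–Tucker conditions hold, with multipliers that stay bounded as $\varepsilon\to0$.

Pass to a sequence $\varepsilon\to0$ along which the set $S\subseteq\Omega$ of active constraints is constant. In the limit, $\lambda$ is a combination of the $\ell_\zeta$ with $\zeta\in S$. By the choice of $\lambda$, these functionals span $\mathcal H^*$. That is,
$$
w\in\mathcal V,\quad w=0\text{ on }S\cap\Omega_i\quad\Longrightarrow\quad w=0\text{ on }\Omega_i. \tag{5.2}
$$
A cosine polynomial of degree at most $r$ is determined by its values on $\Omega$. So (5.2) also shows that evaluation $\mathcal V\to\mathbb R^S$ is injective.

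*Inconsistency.* For $\zeta\in S$, the matrix $M$ has a real unit null vector $\xi$ at each of $\pm\theta_\zeta$. Up to sign, $\xi$ tends to the $i$th coordinate vector when $\zeta\in\Omega_i$. Moreover,
$$
M'(\pm\theta_\zeta)=\varepsilon a\cos a\zeta\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(\varepsilon^2).
$$

Suppose that, for every $\varepsilon$ in our sequence, some $G$ solves (5.1) for these pairs. With $\xi^\perp:=(-\xi_2,\xi_1)^\top$, we obtain at $\pm\theta_\zeta$
$$
G_{21}-G_{12}=(\xi^\perp)^\top G\xi-\xi^\top G\xi^\perp=2(\xi^\perp)^\top M'\xi=2\varepsilon\big(a\cos a\zeta\cos r\zeta+o(1)\big).
$$
Let $w_\varepsilon\in\mathcal V$ be the real part of the even part of $(G_{21}-G_{12})/(2a\varepsilon)$. Since evaluation on $S$ is injective and $\theta_\zeta\to\zeta$, the $w_\varepsilon$ are bounded.

A cluster point $w\in\mathcal V$ equals $\cos a\theta$ on $S\cap\Omega_1$ and $-\cos a\theta$ on $S\cap\Omega_2$. Because $\cos a\theta\in\mathcal V$, (5.2) extends these identities to $\Omega_1$ and $\Omega_2$. Thus $w=\cos(r-a)\theta$ on $\Omega$, and hence everywhere. This is impossible, since $r-a\notin D$. ∎

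### 5.2 Patterns without Unpaired Elements

For the remaining patterns we construct the data directly. An unspecified inner product is forced to drift at a constant rate. This is possible on a finite window but not in a stationary sequence.

**Proposition 5.3.** *Suppose that $P$ has no unpaired element and is not of the form $\{k,2k,\dots,mk\}$. Then $\delta_n^3(P)\ge c\,(r/n)^2$ for all $n>r$, where $c>0$ is an absolute constant.*

*Proof.* The residues of $D$ modulo $r$ are $0$ and the elements of $P\setminus\{r\}$. By hypothesis they do not form a subgroup. So there are $a,b\in P\setminus\{r\}$ such that $q:=a+b$ is congruent to no element of $D$. Note that $r-a\in P$.

Let $J:=\{1-r,\dots,n+r\}$ and $N:=n+2r$. For $j\in J$, let $\sigma_j\in\mathbb R^J$ have entries $N^{-1/2}$ in positions up to $j$ and $-N^{-1/2}$ in later positions. Then $\langle\sigma_j,\sigma_k\rangle=1-2|j-k|/N$. Let $e_j$ be the coordinate vector of $\mathbb R^r$ indexed by $j$ modulo $r$. Put $x_j:=\sigma_j\otimes e_j$ for $j\in J$, and
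$$
y_j:=x_{j-a+r}-x_{j-a},\qquad z_j:=\sigma_{n+r}\otimes e_{j-q}\qquad(1\le j\le n).
$$

Inner products among the $x$'s and $y$'s depend only on the difference of the indices. The same holds among the $z$'s. For $p\in D$,
$$
\langle x_j,z_{j+p}\rangle=0,\qquad \langle y_j,z_{j+p}\rangle=\begin{cases}2r/N&\text{if }p\equiv b\pmod r,\\0&\text{otherwise.}\end{cases}
$$
Hence the Gram matrix of the triples $(x_j,y_j,z_j)$, $1\le j\le n$, completes some data $T\in\mathcal C_n$ with $\|T_0\|_2\le6$.

Let $\varepsilon:=\operatorname{dist}(T,\mathcal T)$, so that $\varepsilon\le6\delta_n^3(P)\le6$. By Theorem 2.1(1) there are vectors $\tilde x_j,\tilde y_j,\tilde z_j$, $j\in\mathbb Z$, in a Hilbert space whose inner products are shift invariant and, at lags in $D$, lie within $\varepsilon$ of the entries of $T$.

The original vectors satisfy $y_{1+a}=x_{1+r}-x_1$ and $z_{1+r}=z_1$. The lags $a$, $r-a$ and $r$ all lie in $D$, so expanding the squared norms gives
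$$
\|\tilde y_a-\tilde x_r+\tilde x_0\|^2\le9\varepsilon,\qquad \|\tilde z_{q-r}-\tilde z_q\|^2\le4\varepsilon,\qquad \|\tilde x_0\|^2,\ \|\tilde z_q\|^2\le7.
$$
By shift invariance,
$$
\frac{2r}N-\varepsilon\le\langle\tilde y_a,\tilde z_q\rangle\le\langle\tilde x_r-\tilde x_0,\tilde z_q\rangle+3\sqrt{7\varepsilon}=\langle\tilde x_0,\tilde z_{q-r}-\tilde z_q\rangle+3\sqrt{7\varepsilon}\le5\sqrt{7\varepsilon}.
$$
Since $N\le3n$ and $\varepsilon\le\sqrt{7\varepsilon}$, the bound follows. ∎

### 5.3 The Classification and Simple Cycles

**Theorem 5.4 (block dichotomy).** *Let $P$ be a pattern.*

1. *If $P=\{k,2k,\dots,mk\}$, then $\delta_n^d(P)=0$ for all $d$ and all $n>\max P$.*
2. *Otherwise, there is a $c_P>0$ such that, for all $d\ge3$ and all $n>\max P$,*
$$
c_P\,n^{-2}\le\delta_n^d(P)\le\tfrac{\pi^2}2(\max P)^2\,n^{-2}.
$$
*The same holds for $d=2$ if $P$ has an unpaired element.*

*Proof.* In the first case, the block indices $1,1+k,\dots,1+mk$ select a fully specified PSD block Toeplitz submatrix of any PSD completion. Extend it by Theorem 2.1(1), and put zeros on the diagonals not divisible by $k$. The second statement combines Propositions 2.4, 5.2 and 5.3 with Lemma 2.3. ∎

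The pattern $\{1,3\}$ has an unpaired element. Using it in place of $\{1,3,4\}$ in the proof of Theorem 4.3 gives the following uniform statement.

**Corollary 5.5.** *For every $d\ge2$, Theorem 4.3 holds with $\delta_n^d(P)$ in place of $\delta_n(P)$ and $(r/n)^2$ in place of $(r/n)^4$. The constants do not depend on $d$.*

Finally, we return to the cycles of [9].

**Corollary 5.6.** *For every $n\ge4$ there is a partial block Toeplitz matrix with $n$ block rows, $2\times2$ blocks and pattern $\{1,n-1\}$ that has a positive definite completion but no PSD block Toeplitz completion.*

*Proof.* The element $1$ is unpaired, so Proposition 5.2 gives some $T\in\mathcal C_n\setminus\mathcal T$. Replace $T_0$ by $T_0+\alpha I$ with $\alpha>0$. The new data have a positive definite completion. For small $\alpha$ they remain outside the closed set $\mathcal T$. ∎

## 6 Conclusion

We have determined, up to absolute constants, how far PSD completable Toeplitz data can be from data with a Toeplitz PSD completion. The distance is $(r/n)^4$ for scalar entries and $(r/n)^2$ for blocks, and in both cases almost every pattern attains the worst case. For blocks of order at least three, the arithmetic progressions are the only patterns with zero defect.

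Two problems are not settled here. The first is whether every scalar pattern has a defect that is either eventually zero or of order exactly $n^{-4}$. Lemma 4.1 gives only a sufficient condition for the second alternative. The second is whether Theorem 5.4(2) holds for $2\times2$ blocks when the pattern has no unpaired element.
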